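# Optimal Dimension-Free Coresets for Logistic Regression on a Parameter Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huggins, Campbell and Broderick compress a logistic regression dataset into a *coreset*, a weighted subset whose log-likelihood has relative error at most $\varepsilon$ throughout a parameter ball of radius $R$. Their size bound grows exponentially with $R$. We determine the true rate for covariates of norm at most one, in the worst case over all sample sizes and dimensions. The largest possible mean sensitivity is $(c_*+o(1))e^{R/2}$ as $R\to\infty$, where $c_*\approx0.805$ is explicit. For $R\ge1$ and $\varepsilon\le1/8$, the optimal coreset size is $\Theta(e^{R/2}/\varepsilon^2)$, with universal constants and no logarithmic factors. The upper bound is an existence result. An importance sampler, whose probabilities take time nearly linear in the size of the data to compute, attains it up to a factor $O(R+\ln\frac1{\varepsilon\delta})$ with probability $1-\delta$. The sampler replaces clustering by two pilot fits. We also exhibit high-dimensional data on which the original sensitivity bound is $\Omega(e^R)$ for every clustering.

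## 1. Introduction

A coreset lets a posterior inference algorithm run on a small weighted subset of the data. Huggins, Campbell and Broderick [9] introduced this approach for Bayesian logistic regression. They showed that the parameter space must in general be bounded, took it to be a ball of radius $R$, and used a clustering to bound the *sensitivity*, or maximum relative influence, of each observation.

The radius is the expensive input to their method. Their sensitivity bounds grow exponentially in $R$, both in theory and in their experiments, and they choose $R$ by a heuristic that keeps these bounds moderate. They also prove an exponential lower bound, but with a different exponent. This leaves a natural question: how much of the cost of the radius comes from clustering, and how much must every coreset pay?

For covariates in the unit ball, the clustering bound is at most $e^{2R}$. Comparing the largest and smallest possible losses gives the bound $O(Re^R)$. The sensitivity framework [4, 6] then yields coresets of size $O(DR^2e^R/\varepsilon^2)$ in dimension $D$. We know of no earlier bound with a rate below $e^R$ that holds in all dimensions.

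Later work has mostly replaced the ball by other assumptions. One line uses a data-dependent measure of separability, which is infinite for separable data [12, 13]. Another measures error relative to the loss plus a regularizer [1, 2, 18], and in that setting Alishahi et al. [1] obtain dimension-free sample sizes that are optimal up to logarithms. These guarantees do not give relative error for the likelihood alone. The closest analogue of our question concerns softmax attention, where queries of norm $\rho$ cost a factor of about $e^\rho$ [5, 10].

We show that for logistic regression the answer is $e^{R/2}$. We find the worst-case mean sensitivity, including its leading constant, and the worst-case coreset size up to universal constant factors. The worst case ranges over all dimensions; in a fixed dimension, smaller coresets can exist.

The upper bounds come from one inequality. Tilt the data exponentially against a pilot vector, cap the tilt, and choose the pilot to equal the tilted mean. Each uncapped point then has sensitivity at most about $e^{R/2}$ times its tilted density. The inequality also shows that a point's influence decays exponentially with a suitable distance to the parameter. This decay lets us remove all logarithmic factors.

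Several of our tools are borrowed. Sampling according to a pilot fit is the idea of local case-control sampling [7], and capped exponential weights are used in smooth boosting [17]. We use Gaussian perturbations of the parameter as in PAC-Bayesian margin bounds [11], and a peeling argument as in [19]. We also use Giannopoulos's partial coloring argument [8], iterated as by Reis and Rothvoss [14, 15], and Royen's Gaussian correlation inequality [16]. The proofs are in the appendices.

## 2. Problem Setting

A dataset consists of covariates $X_n\in\mathbb R^D$ and labels $Y_n\in\{-1,1\}$, for $n\in[N]$. Write $Z_n=Y_nX_n$, and let $\mathbb B_R$ be the closed Euclidean ball of radius $R$ about the origin. **Throughout, $\|Z_n\|\le1$ and $R\ge1$.** For covariates of norm at most $\rho$, replace $R$ by $\rho R$.

Let $\phi(s)=\ln(1+e^{-s})$. The negative log-likelihood and its version with weights $\gamma\in[0,\infty)^N$ are
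$$F(\theta)=\sum_n\phi(Z_n\cdot\theta),\qquad F_\gamma(\theta)=\sum_n\gamma_n\phi(Z_n\cdot\theta).$$
We call $\gamma$ an *$\varepsilon$-coreset* if
$$|F_\gamma(\theta)-F(\theta)|\le\varepsilon F(\theta)\qquad\text{for all }\theta\in\mathbb B_R. \tag{2.1}$$
Its *size* is the number of nonzero weights.

By [9, Section 2], condition (2.1) preserves the log marginal likelihood to relative error $\varepsilon$ under every prior on $\mathbb B_R$. The converse follows by taking point masses as priors. Our size bounds therefore also describe the cost of preserving the evidence under all such priors.

The sensitivities and their mean are
$$\sigma_n=\max_{\theta\in\mathbb B_R}\frac{N\phi(Z_n\cdot\theta)}{F(\theta)},\qquad\bar\sigma_N=\frac1N\sum_n\sigma_n.$$
Let $\mathfrak S(R)$ be the supremum of $\bar\sigma_N$ over all $N$, all $D$ and all datasets. Let $\mathfrak M(R,\varepsilon)$ be the corresponding supremum of the smallest size of an $\varepsilon$-coreset. Finally, put
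$$h(s)=e^{s/2}\phi(s),\qquad c_*=\max_sh(s)=\max_{x>0}\frac{\ln(1+x^2)}x\approx0.805.$$
The maximum of $h$ is attained at $s_*\approx-1.37$.

## 3. Optimal Coresets for Logistic Regression

### 3.1. Coreset Construction

Set $K=e^{R/3}$. For a nonempty set $A\subseteq[N]$ and a *pilot* $v\in\mathbb B_1$, define
$$q_n(v)=\frac{\min\{K,\lambda e^{-Rv\cdot Z_n}\}}{|A|}\quad(n\in A),\qquad b(v)=\sum_{n\in A}q_n(v)Z_n,$$
where $\lambda>0$ is the unique value for which the $q_n(v)$ sum to one. Call $n$ *capped* if $q_n(v)=K/|A|$. At most $|A|/K$ indices are capped. For $z\in\mathbb B_1$ and $\theta\in\mathbb B_R$, let
$$\Delta_v(z,\theta)=\frac R4\Big(\big\|z+\tfrac\theta R-2v\big\|^2+2-\|z\|^2-\big\|\tfrac\theta R\big\|^2\Big)\ge0.$$

**Lemma 3.1.** *If $n\in A$ is not capped, then for all $\theta\in\mathbb B_R$,*
$$\frac{\phi(Z_n\cdot\theta)}{F(\theta)}\le\frac{(R+1)K}{|A|}+q_n(v)\,e^{R/2+2R\|b(v)-v\|}\,h(Z_n\cdot\theta)\,e^{-\Delta_v(Z_n,\theta)}.$$

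At a fixed point $b(v)=v$, the uncapped points thus contribute at most $(R+1)e^{R/3}+c_*e^{R/2}$ to $\bar\sigma_N$. We approximate a fixed point by a damped iteration, and then fit a second pilot to the capped points. So few points are capped twice that a crude bound suffices for them.

---

**Algorithm 1.** Coreset construction from two pilots

**Input:** data, radius $R\ge1$, and $\varepsilon,\delta\in(0,1)$.

1. Set $A\gets[N]$.
2. For $j=1,2$, as long as $A\ne\emptyset$:
   - Starting from $v=0$, repeat $v\gets\dfrac{Rv+b(v)}{R+1}$ a total of $\lceil(R+1)\ln(2R)\rceil$ times. Call the result $v_j$.
   - Let $B_j$ be the set of indices in $A$ that are not capped at $v_j$.
   - Set $m_n\gets12Ne^{R/2}\big(q_n(v_j)+1/|A|\big)$ for $n\in B_j$. Then set $A\gets A\setminus B_j$.
3. Set $B_3\gets A$, $v_3\gets0$, and $m_n\gets24Ne^{R/2}/|B_3|$ for $n\in B_3$.
4. Set $\bar m_N\gets\frac1N\sum_nm_n$ and $p_n\gets m_n/(N\bar m_N)$.
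5. Set $M\gets\big\lceil c\,e^{R/2}\varepsilon^{-2}\big(R+\ln\frac1{\varepsilon\delta}\big)\big\rceil$, where $c$ is a universal constant.
6. Draw $n_1,\dots,n_M$ independently from $p$. Return $\gamma_n=|\{i:n_i=n\}|/(Mp_n)$.

---

**Theorem 3.2.** *For every dataset in the unit ball, Algorithm 1 computes bounds $m_n\ge\sigma_n$ with $\bar m_N\le72e^{R/2}$. With probability at least $1-\delta$, it returns an $\varepsilon$-coreset of size at most $M$. It uses $O\big(N(D+\ln N)R\ln(2R)+M\big)$ arithmetic operations and evaluations of the exponential.*

### 3.2. Worst-Case Sensitivity

The rate in Theorem 3.2 cannot be improved, and we can identify the leading constant.

**Theorem 3.3.** *For $R\ge2$,*
$$c_*e^{R/2}\le\mathfrak S(R)\le c_*e^{R/2}+4(R+1)^2e^{0.48R}.$$
*Moreover, in every dimension $D\ge2$ there is a dataset with $\sigma_n\ge c_*\exp\big(\frac R2-\frac{R^2}{2(D-1)}\big)$ for all $n$.*

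To see where the exponent comes from, take orthonormal vectors $e_0,e_1,\dots$ and put $Z_n=(e_0+e_n)/\sqrt2$. The parameter $R(e_0-e_n)/\sqrt2$ gives margin $0$ to point $n$ and margin $R/2$ to every other point. This is a version of the lifting construction in [9, Section 3.2]. The substance of the theorem is that, once the angle is tuned, no dataset is asymptotically worse.

### 3.3. Worst-Case Coreset Size

**Theorem 3.4.** *There is a universal constant $C$ such that, for all $R\ge1$ and $0<\varepsilon\le1/8$,*
$$\frac{e^{R/2}}{330\,\varepsilon^2}\le\mathfrak M(R,\varepsilon)\le\frac{Ce^{R/2}}{\varepsilon^2}.$$
*The upper bound holds for all $\varepsilon\in(0,1)$. For $\varepsilon\le1/16$, a lower bound of the same order holds already in dimension $O\big(R^2\varepsilon^{-2}(R+\varepsilon^{-2})\big)$.*

The proof of the upper bound does not give an efficient algorithm. We have not optimized $c$ or $C$, and the values given by our proofs are large.

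**Remark 3.5.** The extra factor $R$ in Algorithm 1 is unavoidable for i.i.d. sampling. Appendix D gives a dataset of $\lceil e^{(R-1)/2}\rceil$ points, all of which belong to every $\frac18$-coreset. By the coupon collector bound, any sampling distribution needs $\Omega(Re^{R/2})$ draws to find them all with probability $1/2$.

### 3.4. Limits of the $k$-Clustering Bound

Given clusters $G_1,\dots,G_k$, let $G_i^{(-n)}$ be $G_i$ with $Z_n$ removed, and let $\bar Z_i^{(-n)}$ be its mean. The sensitivity bound of [9] is
$$m_n^{\rm cl}=\frac N{1+\sum_i|G_i^{(-n)}|\exp\big(-R\|\bar Z_i^{(-n)}-Z_n\|\big)}.$$
It can be much smaller than our $m_n$ on tightly clustered data. In the worst case, however, no choice of clusters brings it to the optimal rate.

**Proposition 3.6.** *For the dataset $\{\pm D^{-1/2}\}^D$, every $k$ and every $k$-clustering give $m_n^{\rm cl}\ge e^{R-R^2/(2D)}$ for all $n$. The true sensitivities are at most $(R+1)/\ln2$.*

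So for $D\ge R^2$, the best clustering bound can be of the order of the square of $\mathfrak S(R)$.

## Appendix A. Sensitivity Upper Bounds

We use the elementary facts
$$\phi(-s)=s+\phi(s),\qquad0<\phi''(s)\le|\phi'(s)|=\frac1{1+e^s}\le\phi(s)\le e^{-s}. \tag{A.1}$$
They imply $\phi(s)\le e^{|s-s'|}\phi(s')$. They also give $\phi(s)\le(R+1)e^{-s_+}$ for $s\ge-R$, where $s_+=\max(s,0)$, and hence
$$\sigma_n\le2(R+1)e^R. \tag{A.2}$$
Finally, (A.1) and $\ln(1+x)\le4x^{1/4}$ give $h(s)\le4e^{-|s|/4}$.

**Proof of Lemma 3.1.** Write $q=q(v)$, $b=b(v)$, and
$$L=\frac1{|A|}\sum_{\ell\in A}\phi(Z_\ell\cdot\theta),\qquad H=\sum_{\ell\in A}q_\ell\ln(|A|q_\ell).$$
By (A.1), $\ln\phi(s)\ge-\ln(1+e^s)=-s-\phi(s)$. Jensen's inequality and the cap $q_\ell\le K/|A|$ give
$$\ln L\ge-H+\sum_{\ell\in A} q_\ell\ln\phi(Z_\ell\cdot\theta)\ge-H-b\cdot\theta-KL.$$
Thus $e^{H+b\cdot\theta}\ge e^{-KL}/L\ge1/L-K$, that is,
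$$\frac1L\le K+e^{H+b\cdot\theta}. \tag{A.3}$$

The definition of $q$ gives $H\le\ln\lambda-Rv\cdot b$. Since $n$ is not capped, $\ln\lambda=\ln(|A|q_n)+Rv\cdot Z_n$. Using $\|\theta-Rv\|\le2R$, we obtain
$$H+b\cdot\theta\le\ln(|A|q_n)+Rv\cdot Z_n+v\cdot(\theta-Rv)+2R\|b-v\|.$$
Expanding the square in $\Delta_v$ shows that
$$Rv\cdot z+v\cdot(\theta-Rv)=\frac R2+\frac{z\cdot\theta}2-\Delta_v(z,\theta). \tag{A.4}$$
Substitute these into (A.3) and multiply by $\phi(Z_n\cdot\theta)/|A|$. The lemma follows because $F(\theta)\ge|A|L$ and $\phi(Z_n\cdot\theta)\le R+1$. ∎

**Lemma A.1.** *The map $v\mapsto(Rv+b(v))/(R+1)$ is a contraction of $\mathbb B_1$ with ratio $R/(R+1)$. In particular, $b$ has a fixed point, and the pilots $v_1,v_2$ of Algorithm 1 satisfy $2R\|b(v_j)-v_j\|\le1$.*

**Proof.** The map preserves $\mathbb B_1$ by convexity. Take two pilots $v,v'$, and mark the quantities belonging to $v'$ with primes. Put $a_n=\ln\lambda-Rv\cdot Z_n$. Then $\ln(|A|q_n)=\min(\ln K,a_n)$ is a nondecreasing $1$-Lipschitz function of $a_n$. Together with Pinsker's inequality, this gives
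$$\begin{aligned}\|b-b'\|^2\le\|q-q'\|_1^2&\le\sum_n(q_n-q_n')(\ln q_n-\ln q_n')\\&\le\sum_n(q_n-q_n')(a_n-a_n')=-R(v-v')\cdot(b-b').\end{aligned}$$
Hence $\|R(v-v')+(b-b')\|^2\le R^2\|v-v'\|^2$, which is the contraction property.

The vector $b(v)-v$ is $R+1$ times the next step of the iteration. After $t$ steps from $0$, its norm is therefore at most $(R/(R+1))^t\le e^{-t/(R+1)}$. ∎

We now express the decay in Lemma 3.1 through a distance. For a fixed pilot $v$, define
$$\begin{aligned}x(z)&=\sqrt R\,\big(z-v,\ \sqrt{1-\|z\|^2},\ 0\big),&\alpha(z)&=2Rv\cdot z,\\ y(\theta)&=\sqrt R\,\big(v-\theta/R,\ 0,\ \sqrt{1-\|\theta/R\|^2}\big),&\beta(\theta)&=R+2R\|v\|^2-2v\cdot\theta.\end{aligned}$$
Then $\|x-y\|^2=4\Delta_v$, and (A.4) becomes
$$z\cdot\theta=\tfrac12\|x(z)-y(\theta)\|^2+\alpha(z)-\beta(\theta). \tag{A.5}$$
Set
$$d_v(z,\theta)=\tfrac12\|x(z)-y(\theta)\|^2+|\alpha(z)-\beta(\theta)|,\qquad\kappa=\tfrac1{204},\qquad S=72e^{R/2}.$$

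**Proposition A.2.** *Algorithm 1 has $\bar m_N\le S$. For $n\in B_j$ and $\theta\in\mathbb B_R$,*
$$\frac{\phi(Z_n\cdot\theta)}{F(\theta)}\,e^{\kappa d_{v_j}(Z_n,\theta)}\le\frac{m_n}N\le Sp_n. \tag{A.6}$$

**Proof.** Each block $B_j$ contributes at most $24e^{R/2}$ to $\bar m_N$. This gives $\bar m_N\le S$ and the second inequality.

Write $s=Z_n\cdot\theta$, and abbreviate $\Delta_{v_j}(Z_n,\theta)$ and $d_{v_j}(Z_n,\theta)$ to $\Delta$ and $d$. By (A.4), $\Delta\le4R$. By (A.5), $d\le|s|+4\Delta\le17R$. Since $R+1\le12e^{R/12}$, it follows that
$$h(s)e^{-\Delta}\le4e^{-d/4},\qquad(R+1)K\le12e^{R/2-R/12}\le12e^{R/2-\kappa d}.$$
For $j=1,2$, the claim now follows from Lemmas 3.1 and A.1 and $4e\le12$.

For $j=3$, we have $|B_3|\le N/K^2$. So (A.2) gives $\phi(s)/F(\theta)\le2(R+1)K/|B_3|$, and the same estimate applies. ∎

**Proof of the upper bound in Theorem 3.3.** Take $A=[N]$ and an exact fixed point $b(v)=v$. Let $\theta_n$ attain $\sigma_n$, and let $\bar Z$ be the mean of the data. We bound the contributions to $\bar\sigma_N$ of three sets that cover $[N]$.

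*Uncapped points.* By Lemma 3.1, these contribute at most $c_*e^{R/2}+(R+1)e^{R/3}$.

*Capped points with $\bar Z\cdot\theta_n\le0.8R$.* Convexity gives $F(\theta_n)\ge N\phi(0.8R)$, so $\sigma_n\le2(R+1)e^{0.8R}$. There are at most $Ne^{-R/3}$ such points, so they contribute at most $2(R+1)e^{7R/15}$.

*The set $E=\{n:\bar Z\cdot\theta_n>0.8R\}$.* Put $T=2(R+1)e^{0.48R}$. We claim that every nonempty $I\subseteq E$ contains an $n$ with $\sigma_n\le NT/|I|$.

Let $u$ and $w$ be the averages over $I$ of $Z_n$ and $\theta_n/R$. Then $\|w\|\ge\bar Z\cdot w>0.8$. Let $a$ be the average over $I$ of $u\cdot\theta_n-(Z_n\cdot\theta_n)_+$. Dropping the second term gives
$$a\le R\|u\|\|w\|.$$
Also, $a$ is at most the average of $(u-Z_n)\cdot(\theta_n-Rw)$. So Cauchy–Schwarz gives
$$a\le R\sqrt{1-\|u\|^2}\sqrt{1-\|w\|^2}.$$
Use the first bound if $\|u\|^2+\|w\|^2\le1$, and the second otherwise. In both cases,
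$$a\le R\|w\|\sqrt{1-\|w\|^2}\le0.48R.$$
Choose $n\in I$ whose term is at most the average $a$. Since $F(\theta_n)\ge|I|\phi(u\cdot\theta_n)$ by convexity,
$$\sigma_n\le\frac N{|I|}(R+1)e^{-(Z_n\cdot\theta_n)_+}\big(1+e^{u\cdot\theta_n}\big)\le\frac{NT}{|I|}.$$
This proves the claim.

Applying it to the $i$ most sensitive points of $E$ shows that the $i$th largest sensitivity in $E$ is at most $NT/i$. By (A.2), it is also at most $Te^{0.52R}$. Hence $E$ contributes at most
$$T\int_0^1\min(e^{0.52R},1/t)\,dt=T(1+0.52R).$$

The three error terms sum to at most $(R+1)(5+1.04R)e^{0.48R}\le4(R+1)^2e^{0.48R}$. ∎

## Appendix B. Random Signed Sums

In this appendix, the $\xi_i$ are either independent standard Gaussians or independent uniform signs. The $w_i$ are fixed real numbers, and the index $i$ ranges over a finite set.

**Lemma B.1.** *Let $\|a_i\|\le1$ and $\rho,t\ge1$. With probability at least $1-e^{-t}$, all $u$ with $\|u\|\le\rho$ satisfy*
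$$\Big|\sum_i\xi_iw_i\phi(a_i\cdot u)\Big|\le32(\rho+\sqrt t)\Big(\sum_iw_i^2\phi(a_i\cdot u)^2\Big)^{1/2}.$$

**Proof.** We may assume $w\ne0$ and, after appending a coordinate, $\|a_i\|=1$. Write $X(u)$ for the sum on the left and $V(u)$ for the sum on the right.

Let $G$ be a standard Gaussian. Since $\frac d{d\tau}\mathbb E\phi(s+\tau G)=\tau\,\mathbb E\phi''(s+\tau G)$,
$$\phi(s)=\mathbb E\phi(s+G)-\int_0^1\tau\,\mathbb E\phi''(s+\tau G)\,d\tau=\int2\tau\,\mathbb Ef_\tau(s+\tau G)\,\pi(d\tau).$$
Here $\pi$ is the equal mixture of the point mass at $1$ and the uniform law on $(0,1)$, with $f_1=\phi$ and $f_\tau=-\phi''$ for $\tau<1$. By (A.1), $|f_\tau|\le\phi$.

Let $X_\tau(U)=\sum_i\xi_iw_if_\tau(a_i\cdot U)$, and let $\mathbb E_{u,\tau}$ denote the average over $U\sim\mathcal N(u,\tau^2I)$. Then
$$X(u)=\int2\tau\,\mathbb E_{u,\tau}X_\tau(U)\,\pi(d\tau),\qquad\mathbb E_{u,\tau}V(U)\le V(u)\,\mathbb Ee^{2|G|}\le15V(u).$$
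For $\eta\in\mathbb R$, define
$$W_{\eta,\tau}=\mathbb E_{0,\tau}\exp\Big(\frac\eta\tau X_\tau(U)-\frac{\eta^2}{2\tau^2}V(U)\Big),\qquad W_\eta=\int W_{\eta,\tau}\,\pi(d\tau).$$
The bound $\mathbb Ee^{r\xi_i}\le e^{r^2/2}$ gives $\mathbb E_\xi W_\eta\le1$.

The change-of-measure inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^g$ gives, for all $\|u\|\le\rho$,
$$\frac\eta\tau\,\mathbb E_{u,\tau}X_\tau(U)\le\frac{15\eta^2V(u)+\rho^2}{2\tau^2}+\ln W_{\eta,\tau}.$$
Multiply by $2\tau^2$ and integrate against $\pi$. Using $\tau^2\ln W\le\ln(1+W)$ and Jensen's inequality, we get
$$\eta X(u)\le15\eta^2V(u)+\rho^2+2\ln(1+W_\eta). \tag{B.1}$$

Put $T=\rho+\sqrt t$. Consider the values $\eta=\pm Te^jV(0)^{-1/2}$ for integers $|j|\le\rho+1$. There are at most $10\rho$ of them. By Markov's inequality, with probability at least $1-e^{-t}$ they all satisfy $W_\eta\le10\rho e^t$. The last two terms of (B.1) then sum to at most $\rho^2+2\ln(11\rho)+2t\le6T^2$.

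Finally, $e^{-\rho}\le\sqrt{V(u)/V(0)}\le e^\rho$. So for each $u$, one of these values $\eta$ has the sign of $X(u)$ and satisfies $T/e\le|\eta|\sqrt{V(u)}\le T$. For that value, (B.1) gives $|X(u)|\le(15+6e)T\sqrt{V(u)}$. ∎

Applied directly to the data, Lemma B.1 loses a factor $R$. The next lemma avoids this loss on each Voronoi cell of the distance $d_v$.

**Lemma B.2.** *Fix $v\in\mathbb B_1$ and points $z_i\in\mathbb B_1$. Write $d_i(\theta)=d_v(z_i,\theta)$, and define the cells*
$$\Theta_j=\{\theta\in\mathbb B_R:d_j(\theta)=\min\nolimits_id_i(\theta)\}.$$
*There is a universal $C_1\ge1$ with the following property. For each $j$ and $t\ge1$, with probability at least $1-e^{-t}$, all $\theta\in\Theta_j$ satisfy*
$$\Big|\sum_i\xi_iw_i\phi(z_i\cdot\theta)\Big|\le C_1\sqrt t\,\Big(\sum_iw_i^2\phi(z_i\cdot\theta)^2e^{\kappa d_i(\theta)}\Big)^{1/2}.$$

**Proof.** Recenter at $z_j$ by setting
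$$x_i=x(z_i)-x(z_j),\quad\alpha_i=\alpha(z_i)-\alpha(z_j),\quad\tilde y=y(\theta)-x(z_j),\quad\tilde\beta=\beta(\theta)-\alpha(z_j).$$
By (A.5), $z_i\cdot\theta=a_i\cdot u(\theta)$, where
$$a_i=\big(\tfrac12\|x_i\|^2+\alpha_i,\ 1,\ x_i\big),\qquad u(\theta)=\big(1,\ \tfrac12\|\tilde y\|^2-\tilde\beta,\ -\tilde y\big).$$
Put $r_i=\frac12\|x_i\|^2+|\alpha_i|$, which does not depend on $\theta$. Then $\|a_i\|\le1+r_i$ and $\|u(\theta)\|\le1+d_j(\theta)$. On $\Theta_j$, the triangle inequality gives $r_i\le2d_i(\theta)+2d_j(\theta)\le4d_i(\theta)$.

For integers $k,l\ge1$, let $I_k=\{i:k-1\le r_i<k\}$. Apply Lemma B.1 to the vectors $a_i/(k+1)$, $i\in I_k$, with radius $(k+1)(l+1)$ and with $t+k+l$ in place of $t$. The failure probabilities, summed over $k$ and $l$, are less than $e^{-t}$.

Suppose none of these applications fails. Given $\theta\in\Theta_j$, choose $l$ with $l-1\le d_j(\theta)<l$. Every $i\in I_k$ has $k+l-2\le5d_i(\theta)$. The signed sum over $I_k$ is therefore at most
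$$32\big((k+1)(l+1)+\sqrt{t+k+l}\big)e^{-\kappa(k+l-2)/10}\Big(\sum_iw_i^2\phi(z_i\cdot\theta)^2e^{\kappa d_i(\theta)}\Big)^{1/2}$$
in absolute value. The sum of the prefactors over $k$ is at most $C_1\sqrt t$, uniformly in $l$. ∎

## Appendix C. Coreset Upper Bounds

**Proof of Theorem 3.2.** The sensitivity claims follow from Proposition A.2.

The equation defining $\lambda$ is piecewise linear, and can be solved by sorting the numbers $v\cdot Z_n$ and taking prefix sums. So one evaluation of $b$ costs $O(N(D+\ln N))$ operations. Sampling costs $O(N+M)$ by the alias method. This gives the running time.

For correctness, put $g_\theta(n)=\phi(Z_n\cdot\theta)/(p_nF(\theta))$. Under $p$, this has mean $1$, and by (A.6) its variance is at most $S$. Let
$$U(\theta)=\frac1M\sum_ig_\theta(n_i)=\frac{F_\gamma(\theta)}{F(\theta)},$$
and define $U'$ in the same way from an independent sample $n_1',\dots,n_M'$.

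Suppose $|U(\theta)-1|>\varepsilon$ at some $\theta$. If $M\ge8S/\varepsilon^2$, Chebyshev's inequality gives $|U'(\theta)-1|\le\varepsilon/2$ with conditional probability at least $1/2$. In that case, $|U-U'|>\varepsilon/2$ and $U+U'\le3+|U-U'|$ at $\theta$. The failure probability is therefore at most
$$2\Pr\Big[\exists\,\theta\in\mathbb B_R:\ |U-U'|>\tfrac\varepsilon4\sqrt{U+U'}\Big]. \tag{C.1}$$

Swap each pair $(n_i,n_i')$ independently with probability $1/2$. This preserves the joint law and the sum $U+U'$. It replaces $M(U-U')$ by
$$\sum_i\xi_ig_\theta(n_i)-\sum_i\xi_ig_\theta(n_i'),$$
where the $\xi_i$ are uniform signs.

Condition on the two samples before the swap, and split each sum according to the blocks $B_1,B_2,B_3$. To each of the at most six resulting sums, apply Lemma B.2 with the pilot of its block, the coefficients $1/p_n$, and $t=\ln(4M/\delta)$. There are $2M$ cells in total, so all the bounds hold with probability at least $1-\delta/2$.

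The cells of each sum cover $\mathbb B_R$, and (A.6) gives $g_\theta^2e^{\kappa d}\le Sg_\theta$. On this event, the swapped samples satisfy
$$|U-U'|\le6C_1\sqrt{tS/M}\,\sqrt{U+U'}\qquad\text{for all }\theta\in\mathbb B_R.$$
For a large enough universal $c$, the value of $M$ in Algorithm 1 satisfies both $M\ge8S/\varepsilon^2$ and $6C_1\sqrt{tS/M}\le\varepsilon/4$. Then (C.1) is at most $\delta$. ∎

To reach the optimal size, we replace the union bound over cells by the Gaussian correlation inequality [16]. It states that if $\mu$ is the standard Gaussian measure on $\mathbb R^k$, and $\mathcal K,\mathcal K'$ are closed convex sets symmetric about the origin, then $\mu(\mathcal K\cap\mathcal K')\ge\mu(\mathcal K)\mu(\mathcal K')$.

**Lemma C.1.** *Let $\gamma\ge0$ be supported in one block of Algorithm 1 and have size $M'\ge12800$. Suppose that $\sum_n\gamma_np_n\le1$, and that $F_\gamma\le2F$ on $\mathbb B_R$. Then there is $\gamma'\ge0$, supported in the same block and of size at most $\frac{79}{80}M'$, such that*
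$$\sum_n\gamma_n'p_n\le1,\qquad|F_{\gamma'}-F_\gamma|\le8C_1\sqrt{S/M'}\,F\quad\text{on }\mathbb B_R.$$

**Proof.** Let $v$ be the pilot of the block. Let $I$ consist of the $k=\lceil M'/2\rceil$ indices in the support with the smallest values of $\gamma_np_n$. Each of these values is at most $2/M'$. By (A.6),
$$\sum_{n\in I}\gamma_n^2\phi(Z_n\cdot\theta)^2e^{\kappa d_v(Z_n,\theta)}\le\frac{2S}{M'}F(\theta)F_\gamma(\theta)\le\frac{4S}{M'}F(\theta)^2.$$
Let $\Theta_j$, $j\in I$, be the cells of the points $(Z_n)_{n\in I}$. Define
$$\mathcal K_j=\Big\{\xi\in\mathbb R^I:\ \Big|\sum_{n\in I}\xi_n\gamma_n\phi(Z_n\cdot\theta)\Big|\le4C_1\sqrt{S/M'}\,F(\theta)\ \text{ for all }\theta\in\Theta_j\Big\}.$$
These sets are closed, convex and symmetric. Lemma B.2 with $t=3$ gives $\mu(\mathcal K_j)\ge0.95$. The slab $\{|\sum_n\xi_n|\le2\sqrt k\}$ also has measure at least $0.95$. By the correlation inequality, the intersection $\mathcal K$ of these $k+1$ sets satisfies
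$$\mu(\mathcal K)\ge0.95^{k+1}\ge e^{-k/8}.$$

For $\omega\in\{-1,1\}^I$, symmetry gives
$$\mu(\mathcal K+\omega/2)=e^{-k/8}\int_{\mathcal K}\cosh(\omega\cdot\xi/2)\,d\mu(\xi)\ge e^{-k/4}.$$
Some point therefore lies in at least $2^ke^{-k/4}$ of these translates. By Hoeffding's inequality, a Hamming ball of radius $k/10$ has at most $2^ke^{-0.32k}$ elements. So there are $\omega,\omega'$ that differ in more than $k/10$ coordinates and whose translates intersect.

The vector $\chi=(\omega-\omega')/2$ then lies in $2\mathcal K\cap\{-1,0,1\}^I$ and has more than $k/10$ nonzero entries. Replacing $\chi$ by $-\chi$ if necessary, assume $\sum_n\chi_n\gamma_np_n\le0$. Since $|\sum_n\chi_n|\le4\sqrt k$ and $k\ge6400$, the number of entries equal to $-1$ is at least
$$\tfrac12\big(k/10-4\sqrt k\big)\ge k/40\ge M'/80.$$
Set $\gamma_n'=(1+\chi_n)\gamma_n$ on $I$, and leave the other weights unchanged. The error bound holds because $\chi\in2\mathcal K$ and the cells cover $\mathbb B_R$. ∎

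**Proof of the upper bound in Theorem 3.4.** Put $M_0=(3840C_1)^2S/\varepsilon^2$. On each block separately, start from unit weights and apply Lemma C.1 as long as the size exceeds $M_0$.

The sizes decrease geometrically. So after any number of steps, the accumulated error is at most
$$8C_1\sqrt{S/M_0}\sum_{i\ge0}(79/80)^{i/2}\,F\le1280C_1\sqrt{S/M_0}\,F=\frac\varepsilon3F.$$
By induction, the hypothesis $F_\gamma\le2F$ holds at every step. The final weights of the three blocks together form an $\varepsilon$-coreset of size at most $3M_0$. ∎

## Appendix D. Lower Bounds

If $u'$ is uniform on the cube $\{\pm d^{-1/2}\}^d$ and $u$ is a fixed vertex, then
$$\mathbb Ee^{r\,u\cdot u'}=\cosh(r/d)^d\le e^{r^2/(2d)}. \tag{D.1}$$

**Proof of the lower bounds in Theorem 3.3.** Let $d=D-1$, and put
$$a=\sqrt{\frac{R+s_*}{2R}},\qquad a'=\sqrt{\frac{R-s_*}{2R}}.$$
These are real because $|s_*|\le2\le R$. For each vertex $u$ of the cube, take the unit vector $Z_u=(a,a'u)$ and the parameter $\theta_u=R(a,-a'u)$. Then
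$$Z_u\cdot\theta_u=s_*,\qquad Z_{u'}\cdot\theta_u=\frac{R+s_*}2-Ra'^2\,u\cdot u'.$$
By $\phi(s)\le e^{-s}$ and (D.1), $F(\theta_u)/N\le e^{-(R+s_*)/2+R^2/(2d)}$. Hence $\sigma_u\ge h(s_*)e^{R/2-R^2/(2d)}$. Letting $d\to\infty$ gives $\mathfrak S(R)\ge c_*e^{R/2}$. ∎

The next proof replaces each point of the example in Section 3.2 by a small simplex. Simplices are the standard source of the factor $\varepsilon^{-2}$ in clustering lower bounds; see, for example, [3].

**Proof of the lower bounds in Theorem 3.4.** Put
$$J=\lceil e^{(R-1)/2}\rceil,\qquad r=\Big\lfloor\frac1{50\varepsilon^2}\Big\rfloor\ge\frac1{100\varepsilon^2},\qquad a=\sqrt{\frac{R-1}{2R}}.$$
With orthonormal vectors $e_0$, $e_j$ and $e_{ji}$, define $J$ groups of $r$ unit vectors by
$$Z_{ji}=a(e_0+e_j)+R^{-1/2}e_{ji},\qquad j\in[J],\ i\in[r].$$

Suppose an $\varepsilon$-coreset $\gamma$ omits exactly the points of group $j$ indexed by $O\subseteq[r]$, where $k=|O|\ge1$. The parameters
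$$\theta^\pm=Ra(e_0-e_j)\pm\sqrt{R/k}\,\sum_{i\in O}e_{ji}$$
have norm $R$. They give margin $\pm k^{-1/2}$ to the omitted points of group $j$, margin $0$ to its other points, and margin $(R-1)/2$ to all remaining points.

Thus $F_\gamma(\theta^+)=F_\gamma(\theta^-)$. On the other hand, (A.1) gives
$$F(\theta^-)-F(\theta^+)=\sqrt k,\qquad F(\theta^\pm)\le r\phi(-1)+(J-1)re^{-(R-1)/2}\le\tfrac52r.$$
Condition (2.1) now forces $\sqrt k\le5\varepsilon r$, so $k\le r/2$. This holds for every group, so the size of $\gamma$ is at least
$$\frac{Jr}2\ge\frac{e^{R/2}}{330\,\varepsilon^2}.$$
For $\varepsilon=1/8$ we have $r=1$, and no point can be omitted. This is the dataset used in Remark 3.5.

To reduce the dimension when $\varepsilon\le1/16$, take the dataset above for accuracy $2\varepsilon$. The argument uses at most $J2^{r+1}$ parameters. Apply the Johnson–Lindenstrauss lemma to the data and these parameters, and rescale each image to its original norm. In dimension $O\big((R/\varepsilon)^2(r+\ln J)\big)$, this can be done so that every margin changes by at most $\varepsilon/4$.

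Each loss term then changes by a factor between $e^{-\varepsilon/4}$ and $e^{\varepsilon/4}$. So an $\varepsilon$-coreset of the projected data has relative error at most $2\varepsilon$ for the original data at all these parameters. The preceding argument shows that its size is at least $e^{R/2}/(1320\varepsilon^2)$. ∎

**Proof of Proposition 3.6.** Since $\|Z_n\|=1$, we have $\|\bar Z_i^{(-n)}-Z_n\|\ge1-Z_n\cdot\bar Z_i^{(-n)}$. By Jensen's inequality within each cluster and (D.1), the denominator of $m_n^{\rm cl}$ is at most
$$\sum_{\ell=1}^Ne^{-R+RZ_n\cdot Z_\ell}\le Ne^{-R+R^2/(2D)}.$$
The data have mean zero, so convexity gives $F\ge N\ln2$. Hence $\sigma_n\le(R+1)/\ln2$. ∎
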